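\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\regret}{Regret}
\DeclareMathOperator{\fluid}{FLUID}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{\sffamily\bfseries Sharp Robustness and Instance-Wise Regret\\ for Budget Pacing with a Single Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

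\begin{document}
\maketitle

\begin{abstract}
An advertiser must spend a budget over $T$ auctions with unknown, time-varying distributions. She has one historical sample per auction, and the history may come from shifted distributions. \citet{BKMSW} proved a regret bound of $O(\sqrt{T\log T})+2(1+\kappa)W$, where $W$ is the total Wasserstein shift and $\kappa$ bounds the return on spend. We give a pacing algorithm with regret $O(\sqrt T)+\max\{1,\kappa\}W$. The rate is optimal, and so is the \emph{constant} multiplying $W$. The same algorithm, without tuning, improves both terms on easier instances. When spend responds to the multiplier near its optimal value, the regret is $O(\log T+\sum_t\varepsilon_t^2)$, where $\varepsilon_t$ is the shift in the $t$-th spend curve. The shift then costs only its \emph{square}, and this is tight. Finally, under two mild conditions that involve no smoothness, the $\sqrt T$ term can be replaced, up to constants, by the regret of the optimal policy that \emph{knows every distribution}, on a constant-factor smaller copy of the same market. The algorithm is a dynamic program on the sample path with artificial noise in the budget.
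\end{abstract}

\section{Introduction}

A pacing system decides how much of an advertiser's budget to spend now and how much to hold for later auctions. Traffic changes over the day and the week, so the decision has to rest on historical data. Recent data is scarce, and it describes a market that has since moved. We study how much each of these two defects has to cost.

\textbf{What one sample is known to give.} \citet{BKMSW} learn an expenditure plan from one sample per period and track it with Dual Follow-The-Regularized-Leader. For linear requests in general position, their main theorem states
\begin{equation}\label{eq:old}
\regret\le C_1\sqrt{T\log T}+2(1+\kappa)\sum_{t=1}^T\W(\PP_t,\tilde\PP_t),
\end{equation}
where $\PP_t$ is the distribution of the $t$-th request and $\tilde\PP_t$ that of its sample. Later work obtained near-optimal worst-case guarantees with many resources \citep{GSW,FSW}, and polylogarithmic regret under regularity conditions \citep{XSGYJ,FJW}. The single-sample guarantees in these four papers assume $\tilde\PP_t=\PP_t$.

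\textbf{Our model.} We keep the setting of \citet{BKMSW}: one resource, independent requests, one possibly shifted sample per period, and the fluid benchmark. We do not need linearity or general position. A request consumes at most $\bar b$.

\textbf{Our result.} One algorithm, which knows only the samples, the budget, $\kappa$ and $\bar b$, satisfies the following three bounds (Theorem~\ref{thm:main}).
\begin{enumerate}
\item[(a)] \emph{Sharp worst case.} On every linear instance,
\[
\regret\le \kappa\bar b\,(4\sqrt T+1)+\max\{1,\kappa\}\sum_{t=1}^T\W(\PP_t,\tilde\PP_t).
\]
For nonlinear requests the last term doubles.
\item[(b)] \emph{Second-order robustness.} If expected spend falls at a positive rate as the multiplier crosses its optimal value, then $\regret=O(\log T+\sum_t\varepsilon_t^2)$. Here $\varepsilon_t$ is the largest gap between the true and the historical spend curve of period $t$.
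\item[(c)] \emph{Comparison with full knowledge.} Suppose each request is worthless with constant probability, and the optimal plan spends at a constant average rate on every final stretch of the horizon. Keep one random request out of every $K$ and divide the budget by $K$, for a suitable constant $K$. Our regret is at most $K$ times the optimal regret in this smaller market \emph{with known distributions}, plus a constant, plus the shift term.
\end{enumerate}

\textbf{Key insights.} We run a backward dynamic program on the samples and read the multiplier from its table. Such a table can overfit, because the budget that remains at time $t$ has been steered by the $t$-th sample. We therefore build the table as though the budget were hit by a shock of $\pm7\bar b$ in every period. No shock occurs in reality, so each period the algorithm gains on the table an amount proportional to the table's local curvature. The loss from overfitting is proportional to the same curvature, and is smaller. As a result, one sample and a quiet budget are worth as much as full knowledge and a noisy budget (Theorem~\ref{thm:decomp}). No uniform convergence bound is used.

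\textbf{Practical implications.} Suppose the history misstates the traffic volume of a responsive market by a fraction $\varepsilon$. Then \eqref{eq:old} charges order $\varepsilon T$, whereas (b) charges order $\varepsilon^2T$. Regret $O(\sqrt T)$ therefore survives errors of size $T^{-1/4}$, and errors of size $T^{-1/2}$ still allow regret $O(\log T)$. Bidding takes one table lookup per auction. Building the table takes $O(T^2)$ operations, which is more than the preprocessing of \citet{BKMSW}.

\textbf{Optimality and scope.} The rate $\sqrt T$, the constant $\max\{1,\kappa\}$ and the order $\varepsilon^2T$ are all unimprovable (Proposition~\ref{prop:lower}). The $\log T$ in (b) is needed even for a known stationary distribution \citep{Bray}. By (c), on a fixed traffic profile that is scaled up, we match whatever order of regret the optimal informed policy attains (Corollary~\ref{cor:profile}). All our results concern one resource and the fluid benchmark. The constant $K$ is large and we have not optimized it.

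\textbf{Technical contributions.} The leave-one-out experiment and the coupling of two runs by monotonicity come from \citet{BKMSW}. There they lose a term of the order of the step size in every period. We apply them to the remaining budget and cancel the loss completely (Subsection~\ref{sec:earn}). We then show that small budget shocks can be absorbed in the randomness that an informed policy faces anyway (Subsection~\ref{sec:gamma}). Appendix~\ref{app:related} discusses related work and the origin of the other tools.

\section{Model}\label{sec:model}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. Logarithms are natural.

\textbf{Online allocation with one resource.} A decision maker has a budget $B>0$ and an action set $\X$ that contains a null action $0$. A request is a pair $\gamma=(f,b)$ of reward and consumption functions on $\X$, with
\[
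f(0)=b(0)=0,\qquad 0\le b(x)\le\bar b,\qquad 0\le f(x)\le\kappa\, b(x).
\]
An instance is \emph{linear} if $\X\subset\R_+$ is compact and all $f$ and $b$ are linear. Second-price auctions are of this form (Appendix~\ref{app:auction}). The distance between two requests is
\[
d(\gamma,\tilde\gamma)=\sup_x|f(x)-\tilde f(x)|+\sup_x|b(x)-\tilde b(x)|,
\]
and $\W$ is the corresponding Wasserstein distance. For $\mu\in[0,\kappa]$ we assume that $f(x)-\mu b(x)$ has a maximizer, and we fix any measurable choice $x^*(\gamma,\mu)$.

Before the first period, the decision maker sees a \emph{trace} $\tilde\gamma_t\sim\tilde\PP_t$, $t\in[T]$. In period $t$ she sees $\gamma_t=(f_t,b_t)\sim\PP_t$ and irrevocably chooses $x_t$. The $2T$ requests are independent and their distributions are unknown. A policy must satisfy $\sum_tb_t(x_t)\le B$ on every path.

\textbf{Benchmark.} Let $\fluid$ be the supremum of $\sum_t\E[f_t(x_t(\gamma_t))]$ over possibly randomized rules $x_t(\cdot)$ with $\sum_t\E[b_t(x_t(\gamma_t))]\le B$. It is at least the fluid benchmark with deterministic rules, and at least the expected hindsight optimum. For a policy $A$ we set
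\[
\regret(A)=\fluid-\E\Big[\sum_{t=1}^Tf_t(x_t)\Big].
\]
For an instance $\I$, we write $\regret^*(\I)$ for the infimum of the regret over all policies, including those that know the distributions.

\section{Warmup: The Dual and the Cost of a Shift}\label{sec:dual}

We first identify which part of a shift can matter. For $\mu\in\R$, let $h_\gamma(\mu)=\sup_x\{f(x)-\mu b(x)\}$ be the profit at price $\mu$. This function is convex, nonincreasing and $\bar b$-Lipschitz. Since $-b(x^*(\gamma,\mu))$ is a subgradient at $\mu$, the consumption $b(x^*(\gamma,\mu))$ is nonincreasing in $\mu$. Write $h_t=h_{\gamma_t}$ and
\[
\phi_t(\mu)=\E[h_t(\mu)],\qquad q_t(\mu)=\E[b_t(x^*(\gamma_t,\mu))].
\]
We call $q_t$ the \emph{spend curve}. It satisfies $\phi_t(\mu)-\phi_t(\mu')=\int_\mu^{\mu'}q_t$. Define $\tilde h_t,\tilde\phi_t,\tilde q_t$ in the same way from $\tilde\gamma_t$, and put $e_t=\tilde\phi_t-\phi_t$.

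The achievable pairs of expected spend and reward form a convex set, and $B>0$. Lagrangian duality therefore gives
\begin{equation}\label{eq:dual}
\fluid=\min_{\mu\ge0}\Big\{\mu B+\sum_{t=1}^T\phi_t(\mu)\Big\}.
\end{equation}
Fix a minimizer $\mu^*$. It lies in $[0,\kappa]$, because $\phi_t$ vanishes on $[\kappa,\infty)$. By first-order optimality there are $\beta_t\in[0,\bar b]$ such that
\[
-\beta_t\in\partial\phi_t(\mu^*),\qquad r:=B-\sum_t\beta_t\ge0,\qquad \mu^*r=0 .
\]
Fix any such sequence and call it the \emph{optimal plan}. It is used only in the analysis. For $\mu\in[0,\kappa]$ and $a\in\R$, define
\begin{align*}
c_t(\mu)&=\phi_t(\mu)-\phi_t(\mu^*)+\beta_t(\mu-\mu^*),\\
L_t(\mu)&=\phi_t(\mu^*)-\phi_t(\mu)+q_t(\mu)(\mu^*-\mu),\\
\ell_t(a)&=\max_{\mu\in[0,\kappa]}\{(\mu^*-\mu)a-c_t(\mu)\}.
\end{align*}
All three are nonnegative, and $\ell_t$ is convex with $\ell_t(0)=0$. The function $L_t$ is the loss from using the wrong price. Indeed, by its definition,
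\begin{equation}\label{eq:priceloss}
\E[f_t(x^*(\gamma_t,\mu))]=\phi_t(\mu^*)+\mu^*q_t(\mu)-L_t(\mu).
\end{equation}
The function $\ell_t$ is the loss from leaving the plan. A rule $x(\cdot)$ with expected spend $y$ under $\PP_t$ satisfies
\begin{equation}\label{eq:planloss}
\E[f_t(x(\gamma_t))]\le\min_{\mu\in[0,\kappa]}\{\phi_t(\mu)+\mu y\}=\phi_t(\mu^*)+\mu^*y-\ell_t(y-\beta_t).
\end{equation}

A good policy rarely uses a price with a large loss, so errors at such prices should count for less. The next definition discounts them.

\begin{definition}[Localized shift]
For $\theta\in[0,1)$, let $\Delta_\theta=\sum_{t=1}^T(\delta_t^++\delta_t^-)$, where
\[
\delta_t^+=\sup_{\mu\in[0,\kappa]}\{e_t(\mu)-\theta L_t(\mu)\},\qquad
\delta_t^-=\sup_{\mu\in[0,\kappa]}\{-e_t(\mu)-\theta c_t(\mu)\}.
\]
\end{definition}

\begin{definition}[Responsive instance]
Let $\lambda>0$ and $\rho\in(0,\kappa]$. An instance is $(\lambda,\rho)$-responsive if $q_t(\mu)-q_t(\mu')\ge\lambda(\mu'-\mu)$ for all $t$ and all $\mu<\mu'$ in $[0,\kappa]\cap[\mu^*-\rho,\mu^*+\rho]$. We then write
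\[
\lambda_0=\lambda\rho^2/\kappa^2,\qquad \varepsilon_t=\sup_{\mu\in[0,\kappa]}|q_t(\mu)-\tilde q_t(\mu)|.
\]
\end{definition}

Responsiveness places no condition on the sampling distributions and no upper bound on any density.

\begin{lemma}\label{lem:shift}
\textup{(i)} We have $\Delta_0\le\max\{1,\kappa\}\sum_t\W(\PP_t,\tilde\PP_t)$ on linear instances, and twice this bound in general.

\textup{(ii)} On a responsive instance, $\ell_t(a)\le a^2/(2\lambda_0)$ and $\Delta_{1/2}\le(2/\lambda_0)\sum_t\varepsilon_t^2$.
\end{lemma}

The next proposition sets the targets for our algorithm. It applies even to policies that are told $\{\tilde\PP_t\}_t$.

\begin{proposition}\label{prop:lower}
The following hold for linear instances.
\begin{enumerate}
\item[(i)] There are instances without shift on which every policy has regret $\Omega(\kappa\bar b\sqrt T)$.
\item[(ii)] Fix $\kappa$ and $\bar b$. If a policy always has regret at most $g(T)+C\sum_t\W(\PP_t,\tilde\PP_t)$, with $g(T)=o(T)$, then $C\ge\max\{1,\kappa\}$.
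\item[(iii)] Let $\kappa=\bar b=1$, let $T$ be even and let $0<\varepsilon\le1/4$. Every policy has regret at least $T\varepsilon^2/32$ on some $(1/4,1)$-responsive instance with $\max_t\varepsilon_t\le\varepsilon$.
\end{enumerate}
\end{proposition}

\section{Smoothed Dynamic Programming on the Trace}\label{sec:main}

Dividing all rewards, all consumptions and $B$ by $\bar b$ changes neither $\kappa$ nor the prices. \emph{We assume $\bar b=1$ until Subsection~\ref{sec:together}}, where we restore the units.

\subsection{The Algorithm and a Regret Decomposition}

A \emph{price list} is a nonincreasing sequence $u:\Z\to[0,\kappa]$. Its entry $u(j)$ is the price used when the remaining budget lies in $(j-1,j]$. We need two operations on price lists:
\[
(D_\gamma u)(j)=u(j)+h_\gamma(u(j))-h_\gamma(u(j-1)),\qquad
(Su)(j)=\frac{u(j-7)+u(j+7)}2 .
\]
The first is the Bellman update for the request $\gamma$, written for marginal values. The second accounts for an artificial budget shock.

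\begin{algorithm}[ht]
\caption{Smoothed Dynamic Programming on the Trace}\label{alg}
\textbf{Input:} trace $\{\tilde\gamma_t\}_t$, budget $B_1=B$, bound $\kappa$.\\
Set $u_{T+1}(j)=\kappa$ for $j\le0$ and $u_{T+1}(j)=0$ for $j>0$.\\
\For{$t=T,\dots,1$}{Set $u_t=SD_{\tilde\gamma_t}u_{t+1}$.}
\For{$t=1,\dots,T$}{
Set the price $\mu_t=u_{t+1}(\lceil B_t\rceil)$ and receive $\gamma_t$.\\
Take $x_t=x^*(\gamma_t,\mu_t)$ if $B_t\ge1$, and $x_t=0$ otherwise.\\
Set $B_{t+1}=B_t-b_t(x_t)$.}
\end{algorithm}

The list $u_t$ equals $\kappa$ for $j\le-7T$ and $0$ for $j>8T$, so the table needs $O(T^2)$ evaluations of the profit function.

We compare Algorithm~\ref{alg} with a planner who knows $\{\PP_t\}_t$ and faces no randomness in the requests, but whose budget is noisy. In period $t$ she observes an independent shock $\xi_t$, uniform on $\{-w,w\}$, and spends $\beta_t+a_t$. She pays $\kappa$ per unit of final overdraft. If her budget is $z$ above the plan, her optimal remaining loss is
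\begin{equation}\label{eq:C}
C_{T+1}(z)=\mu^*z+\kappa(r+z)^-,\qquad
C_t(z)=\E\Big[\inf_{a\in\R}\{\ell_t(a)+C_{t+1}(z+\xi_t-a)\}\Big].
\end{equation}
Since $\mu^*r=0$, the function $C_{T+1}$ is nonnegative and vanishes at $0$. By induction, every $C_t$ is nonnegative, convex and $\kappa$-Lipschitz. We call $\Gamma(w)=C_1(0)$ the \emph{shock cost}. It depends only on the true instance.

\begin{theorem}\label{thm:decomp}
Let $A$ be Algorithm~\ref{alg}. For every instance and every $\theta\in[0,1)$,
\[
\regret(A)\le\kappa+\Gamma\Big(\frac8{1-\theta}\Big)+\frac{\Delta_\theta}{1-\theta}.
\]
\end{theorem}

The bound has no separate term for sampling error, and the algorithm does not depend on $\theta$. The next two subsections prove the theorem.

\subsection{Earning the Value of the Table}\label{sec:earn}

We analyze the \emph{unconstrained run}, which skips the test $B_t\ge1$ and may overdraw. From here on, $B_t,\mu_t,x_t$ refer to this run. Its penalized regret is
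\[
\RR=\fluid-\E\Big[\sum_tf_t(x_t)-\kappa B_{T+1}^-\Big].
\]
The two runs agree before the first period $\tau$ with $B_\tau<1$, if there is one. From $\tau$ on, the unconstrained run earns at most $\kappa(B_\tau-B_{T+1})\le\kappa+\kappa B_{T+1}^-$. Hence
\begin{equation}\label{eq:stop}
\regret(A)\le\RR+\kappa .
\end{equation}

\begin{lemma}[Monotonicity]\label{lem:mono}
The maps $D_\gamma$ and $S$ send price lists to price lists, preserve the pointwise order, and commute with shifts of the index. Moreover, $u(j)\le(D_\gamma u)(j)\le u(j-1)$.
\end{lemma}

The price lists are the slopes of value functions. Let $U_{T+1}(y)=-\kappa y^-$. Given $U_{t+1}$, let $\hat U_t$ be linear between consecutive integers, with
\[
\hat U_t(j)=U_{t+1}(j)+\tilde h_t(u_{t+1}(j)),\qquad\text{and let}\qquad
U_t(y)=\frac{\hat U_t(y-7)+\hat U_t(y+7)}2 .
\]
On $(j-1,j)$, the slope of $\hat U_t$ is $(D_{\tilde\gamma_t}u_{t+1})(j)$ and the slope of $U_t$ is $u_t(j)$. Both functions are therefore concave. We measure the curvature near the current budget by
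\[
J_t=u_{t+1}(\lceil B_t\rceil-2)-u_{t+1}(\lceil B_t\rceil+1)\ge0 .
\]
The first step quantifies the gain from the shock that was anticipated but did not occur.

\begin{lemma}[Gain from smoothing]\label{lem:gain}
On every path and for every $t$,
\[
f_t(x_t)+U_{t+1}(B_{t+1})-U_t(B_t)\ge h_t(\mu_t)-\tilde h_t(\mu_t)+2J_t .
\]
\end{lemma}

The difficult term is $\tilde h_t(\mu_t)$, since $\mu_t$ depends on $\tilde\gamma_t$ through all earlier decisions. Fix $s\in[T]$. Replace $\tilde\gamma_s$ by the request $f=b=0$, rebuild the table, and repeat the unconstrained run on the same $\{\gamma_t\}_t$. Primes denote the quantities of this second run.

\begin{lemma}[Budget coupling]\label{lem:couple}
On every path, $-1\le B_s-B_s'\le2$ and $|\mu_s-\mu_s'|\le J_s$.
\end{lemma}

The random function $\tilde h_s-h_s-e_s$ has mean zero at every fixed price. It is $2$-Lipschitz, because a difference of two nonincreasing $1$-Lipschitz functions is $1$-Lipschitz. The price $\mu_s'$ is independent of $(\gamma_s,\tilde\gamma_s)$. Lemma~\ref{lem:couple} thus gives
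\[
\E[\tilde h_s(\mu_s)-h_s(\mu_s)-e_s(\mu_s)]\le2\,\E[J_s].
\]
The gain in Lemma~\ref{lem:gain} covers this loss. Taking expectations in that lemma and summing over $t$, we obtain
\begin{equation}\label{eq:earn}
\RR\le\fluid-\E[U_1(B)]+\sum_{t=1}^T\E[e_t(\mu_t)].
\end{equation}

\subsection{Bounding the Value of the Table}

The table is computed with foresight of the trace. By Jensen's inequality, foresight can only raise its value relative to that of the planner in \eqref{eq:C}.

\begin{lemma}\label{lem:table}
For every $\theta\in[0,1)$,
\[
\fluid-\E[U_1(B)]\le(1-\theta)\,\Gamma\Big(\frac8{1-\theta}\Big)+\sum_{t=1}^T\delta_t^-.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
The price $\mu_t$ is independent of $\gamma_t$. Hence $\sum_t\E[q_t(\mu_t)]=B-\E[B_{T+1}]$, and \eqref{eq:dual} and \eqref{eq:priceloss} give
\[
\RR=\sum_t\E[L_t(\mu_t)]+\E[\mu^*B_{T+1}+\kappa B_{T+1}^-]\ge\sum_t\E[L_t(\mu_t)].
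\]
It follows that $\sum_t\E[e_t(\mu_t)]\le\theta\RR+\sum_t\delta_t^+$. Substituting this and Lemma~\ref{lem:table} into \eqref{eq:earn} yields
\[
(1-\theta)\RR\le(1-\theta)\,\Gamma\Big(\frac8{1-\theta}\Big)+\Delta_\theta .
\]
Divide by $1-\theta$ and apply \eqref{eq:stop}.
\end{proof}

\subsection{Bounding the Shock Cost}\label{sec:gamma}

Any strategy for the planner bounds $\Gamma$ from above. Ignoring the shocks, or spreading each one evenly over the remaining periods, gives the following bounds.

\begin{lemma}\label{lem:gamma}
\textup{(i)} We always have $\Gamma(w)\le\kappa w\sqrt T/2$.

\textup{(ii)} On a responsive instance, $\Gamma(w)\le w^2(1+\log T)/(2\lambda_0)$.
\end{lemma}

For general distributions we let the planner imitate an optimal informed policy in a smaller market.

\begin{definition}[Thinned market]
Let $K$ divide $T$, and split $[T]$ into $n=T/K$ consecutive blocks $I_1,\dots,I_n$ of length $K$. The $K$-thinned market $\QQ$ has $n$ periods, budget $B/K$, and request distributions $\QQ_i=\frac1K\sum_{t\in I_i}\PP_t$.
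\end{definition}

By \eqref{eq:dual}, the fluid value of $\QQ$ is $\fluid/K$.

\begin{definition}[Idle tail]
For $\sigma\in(0,1]$, let $H_\sigma$ be the largest $m\in[T]$ with $\sum_{t>T-m}\beta_t<\sigma\bar b\,m$. Set $H_\sigma=0$ if there is no such $m$.
\end{definition}

A plan with $H_\sigma=0$ may pause for long stretches, provided that it spends enough afterwards.

\begin{theorem}\label{thm:compare}
Let $w\ge1$ and $\sigma\in(0,1]$, and suppose that $\PP_t(f\equiv0)\ge\sigma$ for all $t$. If $K\ge10^3w^2/\sigma^4$ divides $T$, then
\[
\Gamma(w)\le K\cdot\regret^*(\QQ)+\frac\kappa2\big(K+w\sqrt{H_\sigma}\big).
\]
\end{theorem}

The shocks of one block have variance of order $K$. The spend of a policy in one period of $\QQ$, multiplied by $K$, has variance of order $K^2$ unless the policy almost stops spending. So the planner faces less noise than the policy she imitates. A comparison of variances does not order convex costs, but it does after both sides are perturbed by a Laplace variable. This is the first part of the next lemma. The second part handles the blocks in which the policy almost stops. Write $\clip_c(y)$ for the projection of $y$ onto $[-c,c]$.

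\begin{lemma}\label{lem:laplace}
Let $Y$ have density $e^{-|y|/K}/(2K)$. Let $N$ and $X$ be bounded, of mean zero, and independent of $Y$. Let $\Psi$ be convex and Lipschitz, let $c>0$, and put $\Lambda=\E[N^2e^{|N|/K}]$.
\begin{enumerate}
\item[(i)] If $\Lambda\le\E[X^2e^{-|X|/K}]$, then $\E[\Psi(Y+N)]\le\E[\Psi(Y+X)]$.
\item[(ii)] If $\Lambda\le2K^2(1-e^{-c/K})\,\E[e^{-|N|/K}]$, then $\E[\Psi(Y-\clip_c(Y)+N)]\le\E[\Psi(Y)]$.
\end{enumerate}
\end{lemma}

The variable $Y$ reappears on the right of both conclusions. It can therefore be reused in every block and paid for only once, which is why Theorem~\ref{thm:compare} loses no logarithm. The proof of the theorem is in Appendix~\ref{app:compare}.

\subsection{Putting It All Together}\label{sec:together}

We return to general $\bar b$.

\begin{theorem}[Main result]\label{thm:main}
Algorithm~\ref{alg}, denoted by $A$, satisfies all of the following.
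\begin{enumerate}
\item[(a)] On every instance,
\[
\regret(A)\le\kappa\bar b\,(4\sqrt T+1)+\Delta_0 .
\]
Here $\Delta_0\le\max\{1,\kappa\}\sum_t\W(\PP_t,\tilde\PP_t)$ on linear instances, and twice this bound holds in general.
\item[(b)] On every $(\lambda,\rho)$-responsive instance,
\[
\regret(A)\le\kappa\bar b+\frac{128\,\bar b^2(1+\log T)}{\lambda_0}+\min\Big\{\Delta_0,\ \frac4{\lambda_0}\sum_{t=1}^T\varepsilon_t^2\Big\}.
\]
\item[(c)] Suppose that $\PP_t(f\equiv0)\ge\sigma>0$ for all $t$. Let $K\ge3\cdot10^5/\sigma^4$ divide $T$, and let $\QQ$ be the $K$-thinned market. Then
\[
\regret(A)\le K\cdot\regret^*(\QQ)+\kappa\bar b\,\big(K+8\sqrt{H_\sigma}\big)+\min\{\Delta_0,\,2\Delta_{1/2}\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize $\bar b=1$. Theorem~\ref{thm:decomp} with $\theta=0$ and with $\theta=1/2$ gives
\[
\regret(A)\le\kappa+\min\{\Gamma(8)+\Delta_0,\ \Gamma(16)+2\Delta_{1/2}\}.
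\]
Parts (a) and (b) follow from Lemmas~\ref{lem:shift} and~\ref{lem:gamma}. Part (c) follows from Theorem~\ref{thm:compare} with $w=8$ and $w=16$. Finally, undo the normalization.
\end{proof}

Part (c) allows a different distribution in every period. It is easiest to read when a fixed profile is scaled up.

\begin{corollary}\label{cor:profile}
Fix $B_0>0$ and distributions $\PP^1,\dots,\PP^m$, each giving positive probability to $f\equiv0$. Let $\I_n$ have budget $nB_0$ and $n$ periods of $\PP^1$, then $n$ periods of $\PP^2$, and so on. Suppose some optimal plan of $\I_1$ spends a positive amount in its last period. Then there is an integer $K$, independent of $n$, such that on $\I_{Kn}$, for arbitrary sampling distributions,
\[
\regret(A)\le K\big(\regret^*(\I_n)+\kappa\bar b\big)+\min\{\Delta_0,\,2\Delta_{1/2}\}.
\]
\end{corollary}

\begin{proof}
Repeating each entry of the plan $(\beta^1,\dots,\beta^m)$ of $\I_1$ gives an optimal plan of $\I_{Kn}$. Every suffix of it has average at least $\beta^m/m$. So for a small enough $\sigma$, independent of $n$, the hypothesis of Theorem~\ref{thm:main}(c) holds and $H_\sigma=0$. The $K$-thinned market of $\I_{Kn}$ is $\I_n$.
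\end{proof}

Thus, if informed policies can keep the regret on a profile bounded, logarithmic, or of order $n^\alpha$, then so does Algorithm~\ref{alg}, up to the shift term. It does not need to know the profile or which case applies.

\appendix

\section{Related Work}\label{app:related}

The closest paper is \citet{BKMSW}, whose model we use and whose bound \eqref{eq:old} we strengthen. \citet{JLZ} introduced the Wasserstein measure of forecast error. With the sampling distributions known, they prove matching upper and lower bounds of order $\max\{\sqrt T,W\}$. Proposition~\ref{prop:lower}(ii) uses a two-phase instance of the same kind to determine the constant. \citet{YKK} prove a single-sample guarantee with a linear Wasserstein term for generalized-mean welfare. \citet{AJS} study forecasts in a stationary parametric pricing model, where the forecast error also enters quadratically.

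Several papers use one unshifted sample per distribution. \citet{AKW} obtain a competitive ratio of $1-O(1/\sqrt k)$ for selecting $k$ items. For $m$ resources, \citet{GSW} obtain a $(1-\epsilon)$-approximation with budgets $\tilde\Omega(\epsilon^{-6})$. They also treat outliers and value augmentations, which are different notions of robustness. \citet{FSW} reduce the required budget to $O(\epsilon^{-2}\log(m/\epsilon))$. Faster rates are known for a small number of request types \citep{BF}, for finitely many consumption types with reward densities bounded above and below \citep{FJW}, and for online linear programs under regularity conditions \citep{XSGYJ}. Most of these results allow several resources, and we do not improve on them in that respect. Our contribution is to obtain fast rates together with robustness, and to compare with the informed optimum without assuming densities or finitely many types.

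For known stationary distributions, the optimal regret against the hindsight optimum can be constant \citep{AG}, logarithmic \citep{Lueker,Bray}, or a power of $T$ below $1/2$ \citep{BKK}. This variety motivates Theorem~\ref{thm:main}(c). On degenerate instances the fluid benchmark can exceed the hindsight optimum by order $\sqrt T$, and we make no instance-wise claim against the latter. Trading knowledge for market size is in the spirit of \citet{BK}.

Our tools have several sources. Algorithm~\ref{alg} is a monotone difference scheme with artificial viscosity, as in \citet{CL}. Telescoping a relaxed value function is the method of \citet{VBG}. The offsets in $\Delta_\theta$ follow the idea of localization in \citet{LRS}. Spreading a deviation over the remaining periods, as in Lemma~\ref{lem:gamma}(ii), appears in \citet{Jasin}. \citet{PST} showed that independent noise can turn a comparison of variances into second-order stochastic dominance, and Lemma~\ref{lem:laplace}(i) is a quantitative statement of that type.

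\section{Application to Budget Pacing}\label{app:auction}

Consider a second-price auction with value $v$ and highest competing bid $p$, with ties won by the advertiser. It corresponds to the linear request with $\X=\{0,1\}$, $f(x)=(v-p)^+x$ and $b(x)=px$. Its profit function on $[0,\kappa]$ is $(v-(1+\mu)p)^+$, and the rule that wins exactly when $v\ge(1+\mu)p$ is a valid choice of $x^*$.

The advertiser therefore runs Algorithm~\ref{alg} by bidding $v_t/(1+\mu_t)$ while her remaining budget is at least $\bar b$. During the campaign she needs only her values and payments. The condition $\PP_t(f\equiv0)\ge\sigma$ says that, with probability at least $\sigma$, the competing bid is no smaller than her value.

\section{Missing Proofs from Section~\ref{sec:dual}}

\subsection{Proof of Lemma~\ref{lem:shift}}

(i) For $\theta=0$, the sum $\delta_t^++\delta_t^-$ is the oscillation $\sup e_t-\inf e_t$ on $[0,\kappa]$. Under any coupling of $\gamma\sim\PP_t$ and $\tilde\gamma\sim\tilde\PP_t$, it is at most the expected oscillation of $h_{\tilde\gamma}-h_\gamma$. On $[0,\kappa]$ we have $|h_{\tilde\gamma}-h_\gamma|\le\max\{1,\kappa\}\,d(\gamma,\tilde\gamma)$. Taking the infimum over couplings gives the general bound.

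In the linear case let $\bar x=\max\X$, so that $h_\gamma(\mu)=(f(\bar x)-\mu b(\bar x))^+$. Put $d_f=\tilde f(\bar x)-f(\bar x)$ and $d_b=\tilde b(\bar x)-b(\bar x)$. The difference $h_{\tilde\gamma}(\mu)-h_\gamma(\mu)$ lies between $0$ and $d_f-\mu d_b$. For every $\mu\in[0,\kappa]$ it therefore lies in the convex hull of $\{0,\,d_f,\,d_f-\kappa d_b\}$. This interval has length at most $|d_f|+\kappa|d_b|\le\max\{1,\kappa\}\,d(\gamma,\tilde\gamma)$, which gives the linear bound.

(ii) Let $\mu>\mu^*$ and $m=\min\{\mu-\mu^*,\rho\}$, so that $m\ge(\rho/\kappa)(\mu-\mu^*)$. The curve $q_t$ is nonincreasing, and $q_t(\nu)\le\beta_t$ for $\nu>\mu^*$. Hence
\begin{align*}
c_t(\mu)&=\int_{\mu^*}^\mu(\beta_t-q_t(\nu))\,d\nu\ge\int_{\mu^*}^{\mu^*+m}\lambda(\nu-\mu^*)\,d\nu=\frac{\lambda m^2}2,\\
L_t(\mu)&=\int_{\mu^*}^\mu(q_t(\nu)-q_t(\mu))\,d\nu\ge\int_{\mu^*}^{\mu^*+m}(q_t(\nu)-q_t(\mu^*+m))\,d\nu\ge\frac{\lambda m^2}2 .
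\end{align*}
The case $\mu<\mu^*$ is symmetric. So $c_t$ and $L_t$ are both at least $\lambda_0(\mu-\mu^*)^2/2$ on $[0,\kappa]$, and the bound on $\ell_t$ follows from its definition. The function $e_t$ is $\varepsilon_t$-Lipschitz on $[0,\kappa]$. For $\theta=1/2$ we get
\[
\delta_t^\pm\le\pm e_t(\mu^*)+\sup_{x\ge0}\{\varepsilon_tx-\lambda_0x^2/4\}=\pm e_t(\mu^*)+\varepsilon_t^2/\lambda_0 .
\]
Add the two bounds and sum over $t$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

By scaling we may take $\bar b=1$. Let $\X=\{0,1\}$ and write a request as the pair $(f(1),b(1))$.

(i) This example is standard. Let $B=T/2$, and let each request be $(\kappa,1)$ or $(0,0)$ with equal probability. Then $\fluid=\kappa T/2$, and every policy loses at least $\kappa\,\E[(T/2-\mathrm{Bin}(T,1/2))^+]=\Omega(\kappa\sqrt T)$.

(ii) Let $T=2n$ and $B=n/2$, and fix small $\eta,\varepsilon>0$. All distributions are point masses. The trace consists of $n$ requests $((\kappa-\eta)/2,1/2)$ followed by $n$ requests $(\kappa/2,1/2)$. In all the instances below, the first $n$ true requests agree with the trace. The policy's expected spend $m$ on them is therefore the same in all of them. If the last $n$ requests also agree with the trace, the regret is at least $\eta m$. Hence $m\le g(T)/\eta$.

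Now let the last $n$ true requests all be $(\kappa/2-\varepsilon,1/2)$, or all be $(\kappa/2,1/2+\varepsilon)$. The total shift is $n\varepsilon$. The return on spend of these requests is $\kappa'=\kappa-2\varepsilon$ in the first case and $\kappa'=\kappa/(1+2\varepsilon)$ in the second. We have $\fluid\ge(\kappa-\eta)B$, while the policy earns at most $\kappa m+\kappa'B$. Thus
\[
g(T)+Cn\varepsilon\ge(\kappa-\eta-\kappa')\,n/2-\kappa g(T)/\eta .
\]
Divide by $n$, let $n\to\infty$, and then let $\eta\to0$. This gives $C\ge(\kappa-\kappa')/(2\varepsilon)$. The right side is $1$ in the first case and $\kappa/(1+2\varepsilon)$ in the second. Let $\varepsilon\to0$.

(iii) Let $\mathcal D_p$ be the law of a request that equals $(v,1)$ with probability $p$, where $v$ is uniform on $[0,1]$, and equals $(0,0)$ otherwise. Its spend curve is $p(1-\mu)$. Let $T=2n$ and $B=n/2$. All sampling distributions and the first $n$ true distributions are $\mathcal D_{1/2}$. In instance $\pm$, the last $n$ true distributions are $\mathcal D_{1/2\pm\varepsilon}$. Both instances are $(1/4,1)$-responsive, with $\varepsilon_t\le\varepsilon$.

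For $t\le n$, the optimal plan is $\beta^\pm=1/(4(1\pm\varepsilon))$, so $\beta^--\beta^+\ge\varepsilon/2$. For such $t$, the policy's expected spend $y_t\in[0,1/2]$ is the same in both instances. Moreover $c_t(\mu)=(\mu-\mu^*)^2/4$ with $\mu^*=1-2\beta^\pm$. Choosing $\mu=1-2y_t$ in the definition of $\ell_t$ shows that $\ell_t(y_t-\beta^\pm)\ge(y_t-\beta^\pm)^2$. By \eqref{eq:dual}, \eqref{eq:planloss} and budget feasibility, the regret on instance $\pm$ is at least $\sum_{t\le n}(y_t-\beta^\pm)^2$. The two regrets sum to at least $n\varepsilon^2/8$, so one of them is at least $T\varepsilon^2/32$.\qed

\section{Missing Proofs from Section~\ref{sec:main}}

Throughout this appendix, $\bar b=1$.

\subsection{Proof of Lemma~\ref{lem:mono}}

We have $(D_\gamma u)(j)=F(u(j-1),u(j))$, where $F(\mu,\nu)=\nu+h_\gamma(\nu)-h_\gamma(\mu)$. Since $h_\gamma$ is nonincreasing and $1$-Lipschitz, $F$ is nondecreasing in both arguments. So $D_\gamma$ preserves the pointwise order and maps nonincreasing sequences to nonincreasing sequences. Since $F(\mu,\mu)=\mu$, we also get $u(j)\le(D_\gamma u)(j)\le u(j-1)$, and the values stay in $[0,\kappa]$. Commutation with shifts, and all the claims about $S$, are immediate from the definitions.\qed

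\subsection{Proof of Lemma~\ref{lem:gain}}

Write $u=u_{t+1}$ and $j=\lceil B_t\rceil$, so that $\mu_t=u(j)$. Let $\omega=u(j-1)-u(j)$, and note that $0\le\omega\le J_t$.

The interval $[B_{t+1},B_t]$ lies in $(j-2,j]$, where the slope of $U_{t+1}$ is at most $\mu_t+\omega$. Since $b_t(x_t)\le1$,
\begin{equation}\label{eq:g1}
f_t(x_t)+U_{t+1}(B_{t+1})\ge U_{t+1}(B_t)+h_t(\mu_t)-\omega .
\end{equation}
Next, $\hat U_t(B_t)-U_{t+1}(B_t)$ is a convex combination of $\tilde h_t(u(j-1))$ and $\tilde h_t(u(j))$. Since $\tilde h_t$ is nonincreasing,
\begin{equation}\label{eq:g2}
U_{t+1}(B_t)\ge\hat U_t(B_t)-\tilde h_t(\mu_t).
\end{equation}
Finally,
\[
\hat U_t(B_t)-U_t(B_t)=\frac12\int_0^7\big(\hat U_t'(B_t-z)-\hat U_t'(B_t+z)\big)\,dz .
\]
The integrand is nonnegative by concavity. By Lemma~\ref{lem:mono}, for almost every $z$,
\[
\hat U_t'(B_t-z)\ge u(j-\lfloor z\rfloor),\qquad \hat U_t'(B_t+z)\le u(j+\lfloor z\rfloor-1).
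\]
So the integrand is at least $\omega$ on $[1,2)$ and at least $J_t$ on $[2,7]$. Therefore
\begin{equation}\label{eq:g3}
\hat U_t(B_t)-U_t(B_t)\ge\frac{\omega+5J_t}2\ge\omega+2J_t .
\end{equation}
Adding \eqref{eq:g1}, \eqref{eq:g2} and \eqref{eq:g3} proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:couple}}

For the request $f=b=0$, the map $D_\gamma$ is the identity. Hence $u_t'=u_t$ for $t>s$, and $u_s'=Su_{s+1}$, while $u_s=SD_{\tilde\gamma_s}u_{s+1}$. By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:interlace}
u_t'(j)\le u_t(j)\le u_t'(j-1)\qquad\text{for all }j\in\Z
\end{equation}
holds for $t=s$. The remaining backward steps apply the same maps to both tables. These maps preserve order and commute with shifts, so \eqref{eq:interlace} holds for all $t\le s$.

Let $g_t=B_t-B_t'$. We show by induction that $g_t\in[-1,2]$ for $t\le s$, starting from $g_1=0$. Let $t<s$. Both runs consume an amount in $[0,1]$, so $|g_{t+1}-g_t|\le1$. There are three cases.
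\begin{itemize}
\item If $g_t\le0$, then $\mu_t\ge u_{t+1}'(\lceil B_t\rceil)\ge u'_{t+1}(\lceil B_t'\rceil)=\mu_t'$. The first run consumes no more than the second, so $g_{t+1}\in[g_t,g_t+1]\subseteq[-1,1]$.
\item If $g_t\ge1$, then $\mu_t\le u_{t+1}'(\lceil B_t\rceil-1)\le u'_{t+1}(\lceil B_t'\rceil)=\mu_t'$. The first run consumes no less than the second, so $g_{t+1}\in[g_t-1,g_t]\subseteq[0,2]$.
\item If $0<g_t<1$, then $g_{t+1}\in(-1,2)$.
\end{itemize}
Equal prices lead to equal actions, so ties cause no difficulty. It follows that $\lceil B_s\rceil-2\le\lceil B_s'\rceil\le\lceil B_s\rceil+1$. Both $\mu_s$ and $\mu_s'$ are read from the same list $u_{s+1}$, so $|\mu_s-\mu_s'|\le J_s$.\qed

\subsection{Proof of Lemma~\ref{lem:table}}

Put $\alpha=1-\theta$, and let $C_t$ be defined by \eqref{eq:C} with $w=8/\alpha$. Let
\[
y_t=r+\sum_{s\ge t}\beta_s,\qquad k_t=\sum_{s\ge t}\big(\phi_s(\mu^*)-\delta_s^-\big),\qquad
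V_t(y)=k_t+\mu^*y-\alpha\,C_t\Big(\frac{y-y_t}\alpha\Big).
\]
We prove by backward induction that $\E[U_t(y)]\ge V_t(y)$ for all $y\in\R$. Since $y_1=B$, the case $t=1$ and $y=B$ is the lemma.

For the base case, $\mu^*r=0$ gives $V_{T+1}(y)=-\kappa(y-\theta r)^-\le U_{T+1}(y)$.

For the inductive step, fix $j\in\Z$ and let $\nu=\E[u_{t+1}(j)]\in[0,\kappa]$. The sample $\tilde\gamma_t$ is independent of $u_{t+1}$, and $\tilde\phi_t$ is convex. Hence
\[
\E[\hat U_t(j)]=\E[U_{t+1}(j)]+\E[\tilde\phi_t(u_{t+1}(j))]\ge\E[U_{t+1}(j)]+\tilde\phi_t(\nu).
\]
Take any $a\in\R$ and put $x=\beta_t+\alpha a$. The definitions of $\delta_t^-$, $c_t$ and $\ell_t$ give, in this order,
\begin{align*}
\tilde\phi_t(\nu)&\ge\phi_t(\nu)-\theta c_t(\nu)-\delta_t^-\\
&=\phi_t(\mu^*)-\delta_t^-+\beta_t(\mu^*-\nu)+\alpha c_t(\nu)\\
&\ge\phi_t(\mu^*)-\delta_t^-+(\mu^*-\nu)x-\alpha\ell_t(a).
\end{align*}
The number $\nu$ is a supergradient at $j$ of the concave function $\E[U_{t+1}(\cdot)]$. Therefore
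\[
\E[U_{t+1}(j)]-\nu x\ge\E[U_{t+1}(j-x)]\ge V_{t+1}(j-x).
\]
Combining the last three displays and optimizing over $a$ shows that $\E[\hat U_t(j)]\ge G(j)$ for every integer $j$, where
\[
G(y)=k_t+\mu^*y-\alpha\inf_{a\in\R}\Big\{\ell_t(a)+C_{t+1}\Big(\frac{y-y_t}\alpha-a\Big)\Big\}.
\]
The function $G$ is concave.

Now let $y$ be real. Round $y$ to a neighboring integer without bias, add an independent uniform $\pm7$, and call the result $y+\zeta$. Then $y+\zeta$ is an integer, $\E[\zeta]=0$ and $|\zeta|\le8$. Since $\hat U_t$ is linear between integers, $U_t(y)=\E_\zeta[\hat U_t(y+\zeta)]$. A concave function lies above its chords, so
\[
\E[U_t(y)]\ge\E[G(y+\zeta)]\ge\frac{G(y-8)+G(y+8)}2=V_t(y).
\]
The last equality is the recursion \eqref{eq:C}.\qed

\subsection{Proof of Lemma~\ref{lem:gamma}}

If each $a_t$ is a function of $\xi_1,\dots,\xi_t$, then \eqref{eq:C} implies
\[
\Gamma(w)\le\E\Big[\sum_t\ell_t(a_t)+C_{T+1}\Big(\sum_t(\xi_t-a_t)\Big)\Big].
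\]
For (i), take $a_t=0$. The right side is at most $\kappa\,\E[(\sum_t\xi_t)^-]\le\kappa w\sqrt T/2$.

For (ii), take $a_t=\sum_{s\le t}\xi_s/(T-s+1)$. Then $\sum_ta_t=\sum_t\xi_t$, so the terminal term vanishes. Moreover,
\[
\sum_{t=1}^T\E[a_t^2]=\sum_{s=1}^T\frac{w^2}{T-s+1}\le w^2(1+\log T).
\]
Now use $\ell_t(a)\le a^2/(2\lambda_0)$ from Lemma~\ref{lem:shift}.\qed

\subsection{Proof of Lemma~\ref{lem:laplace}}

Let $\hat\Psi(z)=\E[\Psi(z+Y)]$, and let $p$ be the density of $Y$. The distributional second derivative of $\Psi$ is a finite nonnegative measure, and $\hat\Psi''$ is its convolution with $p$. Since $\log p$ is $(1/K)$-Lipschitz, the number $\psi=\hat\Psi''(0)\ge0$ satisfies
\[
\psi e^{-|z|/K}\le\hat\Psi''(z)\le\psi e^{|z|/K}\qquad\text{for all }z .
\]
By Taylor's theorem and $\E[N]=\E[X]=0$,
\[
\E[\hat\Psi(N)]\le\hat\Psi(0)+\frac\psi2\Lambda,\qquad
\E[\hat\Psi(X)]\ge\hat\Psi(0)+\frac\psi2\E[X^2e^{-|X|/K}].
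\]
This proves (i).

For (ii), note that $p-K^2p''$ is the unit mass at $0$, so $\Psi=\hat\Psi-K^2\hat\Psi''$. The variable $Y-\clip_c(Y)$ is zero with probability $p_0=1-e^{-c/K}$. Conditionally on being nonzero it has the law of $Y$, because the exponential distribution is memoryless. Hence
\begin{align*}
\E[\Psi(Y-\clip_c(Y)+N)]&=p_0\,\E[\Psi(N)]+(1-p_0)\,\E[\hat\Psi(N)]\\
&=\E[\hat\Psi(N)]-p_0K^2\,\E[\hat\Psi''(N)]\\
&\le\hat\Psi(0)+\psi\Big(\frac\Lambda2-p_0K^2\,\E[e^{-|N|/K}]\Big).
\end{align*}
By hypothesis, this is at most $\hat\Psi(0)=\E[\Psi(Y)]$.\qed

\subsection{Proof of Theorem~\ref{thm:compare}}\label{app:compare}

Fix any policy $\pi$ for the thinned market. It suffices to prove the bound with $\regret(\pi)$ in place of $\regret^*(\QQ)$. We may assume that $\pi$ takes the null action whenever $f\equiv0$. Making this change, and leaving its other actions as they were, preserves both reward and feasibility.

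\textbf{Step 1: The regret of $\pi$.} Let $\G_i$ be generated by the first $i$ requests of $\QQ$, together with any random seed or trace that $\pi$ uses. Given $\G_{i-1}$, the action of $\pi$ in period $i$ is a function of the current request. For $t\in I_i$, let $y_t$ be the expected spend of this function under $\PP_t$. Let $S_i$ be the realized spend in period $i$, and define
\[
\bar y_i=\frac1K\sum_{t\in I_i}y_t=\E[S_i\mid\G_{i-1}],\qquad
\bar\beta_i=\frac1K\sum_{t\in I_i}\beta_t,
\]
\[
d_i=K(\bar y_i-\bar\beta_i),\qquad X_i=\frac K2(\bar y_i-S_i).
\]
Set $Z_1=0$ and $Z_{i+1}=Z_i-d_i/2+X_i$. Feasibility of $\pi$ gives $r+2Z_{n+1}=B-K\sum_iS_i\ge0$. The function $C_{T+1}$ is convex, nonnegative and zero at $0$, and $\mu^*r=0$. So
\[
C_{T+1}(Z_{n+1})\le C_{T+1}(2Z_{n+1})=\mu^*\Big(B-K\sum_iS_i\Big).
\]
Apply \eqref{eq:planloss} to each $t\in I_i$, conditionally on $\G_{i-1}$, and sum over all blocks. With \eqref{eq:dual} and the last display, this gives
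\begin{equation}\label{eq:pi}
K\cdot\regret(\pi)\ge\E\Big[\sum_{t=1}^T\ell_t(y_t-\beta_t)+C_{T+1}(Z_{n+1})\Big].
\end{equation}

\textbf{Step 2: Assigning shocks to blocks.} Call block $i$ \emph{busy} if $\bar\beta_i\ge\sigma/2$. Each block brings $K$ new shocks, and each busy block will absorb up to $M=\lceil2K/\sigma\rceil$ shocks. The number of waiting shocks is the deterministic sequence
\[
p_1=0,\qquad p_{i+1}=\big(p_i+K-M\cdot\mathbf 1\{i\text{ is busy}\}\big)^+ .
\]
Unrolling the recursion gives $p_{n+1}=\max_{0\le m\le n}\{Km-Mn_m\}$, where $n_m$ is the number of busy blocks among the last $m$. If $Km>H_\sigma$, then
\[
\sigma m\le\sum_{i>n-m}\bar\beta_i\le n_m+\sigma m/2,
\]
and so $Mn_m\ge Km$. Therefore $p_{n+1}\le H_\sigma$.

Let $N$ be a sum of at most $M\le3K/\sigma$ independent shocks, and let $v=\E[N^2]$. The condition on $K$ gives $v\le3w^2K/\sigma\le0.003\,\sigma^3K^2$. A sum of independent symmetric signs satisfies $\E[N^4]\le3v^2$ and $\E[e^{2|N|/K}]\le2e^{2v/K^2}$. By the Cauchy--Schwarz inequality,
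\begin{equation}\label{eq:N}
\E[N^2e^{|N|/K}]\le\sqrt6\,v\,e^{v/K^2}\le0.009\,\sigma^3K^2,\qquad
\E[e^{-|N|/K}]\ge1-\frac{\sqrt v}K\ge\frac12 .
\end{equation}

\textbf{Step 3: One block.} Let $Y$ be as in Lemma~\ref{lem:laplace}, and let $N_p$ denote a sum of $p$ independent shocks. These variables are independent of each other and of the thinned market. Let $t_i=(i-1)K+1$ and
\[
\Phi_i=\E\big[C_{t_i}(Z_i+Y+N_{p_i})\big].
\]
We claim that
\begin{equation}\label{eq:block}
\Phi_i\le\E\Big[\sum_{t\in I_i}\ell_t(y_t-\beta_t)\Big]+\Phi_{i+1}.
\end{equation}

In \eqref{eq:C}, use the actions $a_t=\vartheta\,(y_t-\beta_t)$ for $t\in I_i$. The factor $\vartheta\in[0,1]$ is chosen below and depends only on $\G_{i-1}$ and $Y$. Convexity gives $\ell_t(a_t)\le\ell_t(y_t-\beta_t)$, so
\[
\Phi_i\le\E\Big[\sum_{t\in I_i}\ell_t(y_t-\beta_t)\Big]+\E\big[C_{t_{i+1}}(Z_i+Y-\vartheta d_i+N_{p_i+K})\big].
\]
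Split $N_{p_i+K}=N+N_{p_{i+1}}$ into independent parts. Here $N$ is a sum of at most $M$ shocks, and $N=0$ if block $i$ is not busy. Condition on $\G_{i-1}$, and define the convex Lipschitz function
\[
\Psi(z)=\E\big[C_{t_{i+1}}(Z_i-d_i/2+z+N_{p_{i+1}})\mid\G_{i-1}\big].
\]
Then $\Phi_{i+1}=\E[\Psi(Y+X_i)]$. To prove \eqref{eq:block}, it is enough to show, conditionally on $\G_{i-1}$, that
\begin{equation}\label{eq:goal}
\E\big[\Psi\big(Y-(\vartheta-\tfrac12)d_i+N\big)\big]\le\E[\Psi(Y+X_i)].
\end{equation}
The variable $X_i$ has conditional mean zero, so $\E[\Psi(Y)]\le\E[\Psi(Y+X_i)]$ by Jensen's inequality. There are three cases.
\begin{itemize}
\item \emph{Block $i$ is not busy.} Take $\vartheta=1/2$. The left side of \eqref{eq:goal} is then $\E[\Psi(Y)]$.

\item \emph{Block $i$ is busy and $\bar y_i\ge\sigma/4$.} Take $\vartheta=1/2$. We always have $|X_i|\le K/2$. With conditional probability at least $\sigma$ we have $S_i=0$, and then $X_i\ge K\sigma/8$. Hence
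\[
\E[X_i^2e^{-|X_i|/K}]\ge e^{-1/2}\sigma^3K^2/64\ge0.009\,\sigma^3K^2 .
\]
By \eqref{eq:N}, Lemma~\ref{lem:laplace}(i) applies and gives \eqref{eq:goal}.

\item \emph{Block $i$ is busy and $\bar y_i<\sigma/4$.} Then $d_i\le-K\sigma/4$. Take $c=K\sigma/8$ and $\vartheta=1/2+\clip_c(Y)/d_i$, which lies in $[0,1]$. We have $1-e^{-\sigma/8}\ge\sigma/9$, so \eqref{eq:N} gives
\[
2K^2(1-e^{-c/K})\,\E[e^{-|N|/K}]\ge\sigma K^2/9\ge\E[N^2e^{|N|/K}].
\]
By Lemma~\ref{lem:laplace}(ii), the left side of \eqref{eq:goal} is at most $\E[\Psi(Y)]$.
\end{itemize}
This proves \eqref{eq:block}.

\textbf{Step 4: Summing over blocks.} Jensen's inequality gives $\Gamma(w)=C_1(0)\le\E[C_1(Y)]=\Phi_1$. At the other end, $C_{T+1}(z+x)\le C_{T+1}(z)+\mu^*x+\kappa x^-$ for all $z$ and $x$. Since $\E[Y^-]=K/2$ and $\E[N_p^-]\le w\sqrt p/2$, we get
\[
\Phi_{n+1}\le\E[C_{T+1}(Z_{n+1})]+\frac\kappa2\big(K+w\sqrt{H_\sigma}\big).
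\]
Summing \eqref{eq:block} over $i$ and applying \eqref{eq:pi} completes the proof.\qed

\end{document}
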